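# UNIFORM ERROR REDUCTION FOR KERNEL DISTRIBUTION FUNCTION ESTIMATORS: THE EXPONENT 9/7

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much the mean integrated squared error (MISE) of the kernel distribution function estimator, with a nonrandom bandwidth $h$, can be reduced at all distributions simultaneously. For every symmetric probability kernel with finite variance, we construct an estimator whose MISE is smaller by at least $c\,hn^{-9/7}/\log n$. This holds for every sample size $n\ge2$, every $h>0$ and every distribution with finite MISE. If the kernel is continuous and has exponentially decreasing tails and a nonnegative Fourier transform, no estimator improves this uniform reduction by more than a power of $\log n$. If the Fourier transform takes a negative value, the best uniform reduction has exact order $h/n$. The proposed estimator is a distribution function. When the density is smooth enough, $h\to0$ and $nh^3/\log n\to\infty$, its bias is of any prescribed order at the points where the density is positive.

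*Key Words and Phrases:* Bayes Risk, Bias Reduction, Distribution Function, Kernel Method, Mean Integrated Squared Error, Uniform Risk Reduction.

## 1. Introduction

Two nonparametric estimators are usually compared by fixing a smooth distribution and letting the sample size grow. Such a comparison does not say which estimator is better for a given sample size and an unknown, possibly rough, distribution. This paper asks how large an improvement can be guaranteed without knowing anything about the distribution.

Let $X_1,\dots,X_n$ be independent random variables with common distribution function $F_X$, and let $F_n$ be their empirical distribution function. For a symmetric probability density $K$ and a bandwidth $h>0$, the estimator of Nadaraya (1964) is

$$\hat F_h(x)=\frac1n\sum_{i=1}^nW\Big(\frac{x-X_i}{h}\Big),\qquad W(v)=\int_{-\infty}^vK(z)\,dz. \tag{1}$$

We measure the error of an estimator $T$ by $MISE(T)=E\int(T-F_X)^2dx$. For $F_n$ and $\hat F_h$, it is finite exactly when $F_X$ belongs to the class $\mathcal F$ of distribution functions with $\int F_X(1-F_X)\,dx<\infty$. Let $\lambda$ and $\varphi_X$ be the characteristic functions of $K$ and $F_X$. Parseval's identity gives

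$$MISE(\hat F_h)=\frac1{2\pi}\int\Big[\{1-\lambda(ht)\}^2|\varphi_X(t)|^2+\lambda(ht)^2\,\frac{1-|\varphi_X(t)|^2}{n}\Big]\frac{dt}{t^2}; \tag{2}$$

see Abdous (1993) and Chacón *et al.* (2014). For a smooth density $f_X$, the bias of $\hat F_h$ is $O(h^2)$, and its variance is below that of $F_n$ by a term of order $h/n$ (Azzalini, 1981).

Several methods lower the bias to $O(h^4)$. They include the transformation of Swanepoel and Van Graan (2005), the convex combination of Kim *et al.* (2006), and the variable bandwidth of Janssen *et al.* (2007). Fauzi and Maesono (2017) adapted the geometric extrapolation of Terrell and Scott (1980). They stated an expansion of the form

$$\frac1n\int F_X(1-F_X)\,dx-C_1\frac hn+C_2h^8+o\Big(h^8+\frac hn\Big) \tag{3}$$

for the MISE of their estimator, and concluded that it is smaller than $MISE(\hat F_h)$. Kernels of higher or infinite order reduce the bias further; see Falk (1983), Berg and Politis (2009) and Oryshchenko (2016). Golubev and Levit (1996) obtained second order minimax risks over smoothness classes. The improvements guaranteed by these results are asymptotic and require smoothness.

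The closest comparison over all distributions is that of Cline (1988). He showed that a kernel density estimator is admissible among kernel estimators exactly when $0\le\lambda\le1$. This leaves open how much a nonlinear estimator can gain over, for example, the Gaussian kernel. We therefore study the best uniform reduction

$$\Delta_n(K)=\frac1h\,\sup_T\ \inf_{F_X\in\mathcal F}\big[MISE(\hat F_h)-MISE(T)\big], \tag{4}$$

where $T$ ranges over all estimators. By a change of scale, $\Delta_n(K)$ does not depend on $h$.

In section 2, for any $K$ with finite variance, we construct an estimator that reduces the MISE by $c\,hn^{-9/7}/\log n$ throughout $\mathcal F$. For smooth densities, with $h\to0$ and $nh^3/\log n\to\infty$, the same estimator improves both the $h^8$ term and the $h/n$ term of (3). Section 3 shows that the exponent $9/7$ is sharp for continuous kernels with exponential tails and $\lambda\ge0$, and that the exponent is $1$ when $\lambda$ takes a negative value. The proofs are in the appendices.

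## 2. MISE Reduction by Roughness Correction

The construction uses a second kernel $L$, which may take negative values. We write $W_L$ and $\hat F_h^L$ for the functions in (1) with $L$ in place of $K$. Each theorem uses only some of the following assumptions.

- **A1.** $K$ is a symmetric probability density with finite variance.
- **A2.** $L$ is symmetric and of bounded variation, $\int(1+z^2)|L(z)|\,dz<\infty$, and $\int L=1$.
- **A3.** $h\to0$ and $nh^3/\log n\to\infty$.
- **A4.** For an even integer $q\ge4$, we have $\int z^q|L(z)|\,dz<\infty$ and $\int z^jL(z)\,dz=0$ for $0<j<q$. The density $f_X$ and its first $q-1$ weak derivatives are square integrable.
- **A5.** $K$ is continuous, $K(z)\le Ce^{-c|z|}$ for some $c,C>0$, and $\lambda\ge0$.

We define the estimator for $h=1$. For general $h$, it is computed from $X_1/h,\dots,X_n/h$ and evaluated at $x/h$. The $L^2$ norm is denoted by $\|\cdot\|$.

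Let $N=\sum_i\delta_{X_i}$, and let $\nu=N-K*N$ be the signed measure removed by smoothing. Fix a smooth, even, compactly supported function $\zeta$ with $\int\zeta=0$ and $\int\zeta K=1$. Such a function exists because $K$ is not constant. Put

$$\psi=\zeta*N,\qquad \mathcal E=\psi\nu-\zeta(0)N,\qquad \ell=n^{3/7},\qquad k(x)=\frac{\sin(x/\ell)}{x/\ell},\qquad g=k*\mathcal E .$$

The signed measure $\mathcal E$ records the local roughness of the sample, and $g$ accumulates it over distances of order $\ell$. Our correction is the derivative of

$$u=\theta\Big(\frac{g\psi}n+\frac{k*N}{\ell}\Big)-\varepsilon(g+2\psi),\qquad \theta=\frac{c_1}{\log n},\qquad \varepsilon=c_1\theta\sqrt{\frac\ell n}. \tag{5}$$

Next, we introduce two weights that detect a large bias. Fix a nondecreasing $C^2$ function $\sigma$ with $\sigma(x)=e^x$ for $x\le-1$ and $\sigma(x)=1$ for $x\ge0$. With $a=\sqrt n\,\|\hat F_1-F_n\|$ and $b=\sqrt n\,\|\hat F_1^L-F_n\|$, let

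$$\chi_1=\sigma(c_0a^2-2\log n),\qquad \chi_2=\sigma\big(c_0(a^2-2b^2)-2\log n\big),$$

so that $0<\chi_2\le\chi_1\le1$. For $n\ge n_0$, define

$$F^*=(1-\chi_1)\Big(\hat F_1-\frac{u'}n\Big)+(\chi_1-\chi_2)F_n+\chi_2\hat F_1^L . \tag{6}$$

The positive constants $c_0,c_1,n_0$ depend only on $K,L,\zeta,\sigma$, and are fixed in appendix A1. For $2\le n<n_0$, we use the simpler estimator $F^*$ given in (21).

Finally, the proposed estimator $\tilde F_X$ is the distribution function closest to $F^*$ in $L^2$. The distribution functions at finite distance from $F_n$ form a closed convex set containing $\mathcal F$. Hence $\tilde F_X$ is well defined, and $\|\tilde F_X-F_X\|\le\|F^*-F_X\|$.

**THEOREM 2.1.** *Under A1 and A2, there is $c>0$ such that, for all $n\ge2$, $h>0$ and $F_X\in\mathcal F$,*

$$MISE(\tilde F_X)\le MISE(\hat F_h)-\frac{c\,h}{n^{9/7}\log n}. \tag{7}$$

**Remark 1.** The distribution need not be continuous. Apart from logarithms and the factor $h/n^2$, the term $\varepsilon(g+2\psi)$ in (5) gains $\sqrt{n\ell}$ when the sample is spread over many more than $\ell$ bandwidths. Otherwise, the term $k*N/\ell$ gains $n^2/\ell^3$. The two gains are equal for $\ell=n^{3/7}$.

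We next show that this guarantee is compatible with bias reduction of any order. Put $\mu_q=\int z^qL(z)\,dz$ and $r_L=\int W_L(1-W_L)\,dz$.

**THEOREM 2.2.** *Under A1–A4, for fixed $F_X\in\mathcal F$,*

$$MISE(\tilde F_X)\le\frac1n\int F_X(1-F_X)\,dx-r_L\frac hn+h^{2q}\Big(\frac{\mu_q}{q!}\Big)^2\|f_X^{(q-1)}\|^2+o\Big(h^{2q}+\frac hn\Big). \tag{8}$$

*If $f_X^{(q-1)}$ is also bounded and continuous, then at every $x$ with $f_X(x)>0$,*

$$Bias[\tilde F_X(x)]=h^q\frac{\mu_q}{q!}f_X^{(q-1)}(x)+o(h^q),$$

$$Var[\tilde F_X(x)]=\frac1nF_X(x)[1-F_X(x)]-r_Lf_X(x)\frac hn+o\Big(\frac hn\Big).$$

**Remark 2.** These expansions are classical for $\hat F_h^L$. The theorem shows that they hold for an estimator that also satisfies (7).

To compare with (3), take $q=4$ and let $L$ have Fourier transform $\exp\{-(st)^6\}$, with $s>0$. Then $\mu_4=0$, so the $h^8$ term vanishes. Also, $r_L$ is a positive multiple of $s$, so it can be made larger than any given $C_1$. Assumption A3 includes the order $h\asymp n^{-1/7}$ that balances the terms of (3).

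## 3. Optimality of the Reduction

The exponent in (7) arose from a particular construction. The next theorem shows that, under A5, no estimator has a better one.

**THEOREM 3.1.** *Under A1 and A5, there are positive constants $c,C,C'$ such that, for all $n\ge2$,*

$$\frac{c}{n^{9/7}\log n}\le\Delta_n(K)\le\frac{C(\log n)^{C'}}{n^{9/7}}. \tag{9}$$

*The same bounds hold if the infimum in (4) is restricted to compactly supported densities.*

**Remark 3.** The theorem covers the Gaussian, Laplace, logistic and triangular kernels. For the upper bound, we construct a prior under which $\hat F_h$ is close to the posterior mean. Bayes arguments for second order risks go back to Golubev and Levit (1996). Our prior uses a squared Gaussian process, an idea related to Good and Gaskins (1971) and McCullagh and Møller (2006). We multiply it by a second, slowly varying random factor, which weakens the link between the height of the density and its roughness.

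The condition $\lambda\ge0$ cannot be dropped.

**THEOREM 3.2.** *Under A1, if $\lambda$ takes a negative value, there are $c,C>0$ such that $c/n\le\Delta_n(K)\le C/n$ for all $n\ge2$.*

**Remark 4.** This covers the uniform and Epanechnikov kernels. The lower bound uses Cline's (1988) device of replacing $\lambda$ by its positive part. The upper bound, over all estimators, uses the prior of Theorem 3.1.

## 4. Conclusion

For a symmetric probability kernel with finite variance, the MISE of $\hat F_h$ can be reduced by $hn^{-9/7+o(1)}$ simultaneously at all distributions in $\mathcal F$. Under A5, the exponent cannot be improved. Under A3 and A4, the same estimator has the asymptotic accuracy of a kernel of any prescribed order.

The exact power of $\log n$ in (9) remains open, and our bounds concern nonrandom bandwidths only. The constants have not been optimized, and the proof requires a very large $n_0$. We make no claim about the numerical size of the gain in moderate samples.

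## A Appendices

We write $\lesssim$ for an inequality up to a constant, and $\preceq$ for an inequality up to a constant times a power of $\log n$. The law of $X_1$ is $P$, and $Pv=\int v\,dP$. We put $\|v\|_{1,2}=\|v\|+\|v'\|$.

### A1. Proof of Theorem 2.1

By scaling, we may take $h=1$, and it suffices to treat $F^*$. All bounds in this appendix are uniform in the sample and in $P$. The risk identity below is a leave-one-out analogue of that of Stein (1981), related to the cross-validation of Bowman *et al.* (1998). The weights are in the spirit of the exponential weights of Leung and Barron (2006).

**Step 1: a risk identity.** Let $w=I_{[0,\infty)}-W$ and $H=w*N=n(F_n-\hat F_1)$. Then $dH=\nu$ and $\|H\|^2=na^2$.

Let $V$ be a function depending on the sample, with $\|V\|_{1,2}$ bounded for fixed $n$. Integration by parts gives

$$n^2\big[MISE(\hat F_1-V'/n)-MISE(\hat F_1)\big]=E\Big[2\int V\,d(K*N-nP)+\|V'\|^2\Big]. \tag{10}$$

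A superscript $j$ means that $N$ is replaced by $N-\delta_{X_j}$, with the number $n$ unchanged in all formulas. Write $D_jV=V-V^j$, and put

$$\operatorname{div}V=\sum_j\big[D_jV(X_j)-P(D_jV)\big],\qquad \Lambda(V)=\operatorname{div}V-\int V\,d\nu,$$

$$\Xi(V)=2\Lambda(V)+\|V'\|^2=2\operatorname{div}V+\|V'+H\|^2-\|H\|^2.$$

Since $V^j$ is independent of $X_j$, we have $E[V^j(X_j)-PV^j]=0$. Thus (10) equals $E\,\Xi(V)$.

Let $\omega(x)=\int_x^\infty w$ and $U=\omega*N$, so that $U'=-H$. Define $w_L,H_L,\omega_L,U_L$ from $L$ in the same way. The estimator (6) is $\hat F_1-V'/n$ with

$$V=\chi_1U-\chi_2U_L+(1-\chi_1)u.$$

We shall show that $\Xi(V)\le-\varepsilon n/4$ for every sample when $n\ge n_0$. Since $\varepsilon n=c_1^2n^{5/7}/\log n$, this proves (7) for such $n$.

**Step 2: preliminary bounds.** By A1, $1-\lambda(t)\asymp\min(t^2,1)$. The Fourier transform of $w$ therefore has modulus of order $\min(|t|,|t|^{-1})$. Parseval's identity gives

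$$b\lesssim a,\qquad \|\psi\|_{1,2}\lesssim\|H\|.$$

Let $m=\sup_xN([x,x+1])$. If $|p|$ has a bounded integrable majorant that is a decreasing function of $|x|$, then

$$\big\||p|*N\big\|_\infty\lesssim m,\qquad \big\||p|*N\big\|\lesssim\sqrt{nm}. \tag{11}$$

By the second moment assumptions, this applies to $w$, $w_L$, $\omega$, $\omega_L$, $xw(x)$ and $\zeta$.

The function $\omega$ is nonnegative and continuous, with $\omega(0)>0$. This gives the Nash-type inequality

$$m^{3/2}\lesssim\|U\|_\infty^{3/2}\le\frac32\int U^{1/2}|H|\lesssim\sqrt n\,\|H\|=na. \tag{12}$$

Finally, $nD_j(a^2)=2\langle H,w(\cdot-X_j)\rangle-\|w\|^2$. Together with (11), this shows that

$$|D_j(a^2)|\lesssim\frac{\|H\|+1}n\lesssim1,\qquad \sum_j|D_j(a^2)|\lesssim a\sqrt m+1. \tag{13}$$

The same upper bounds hold for $D_j(b^2)$.

**Step 3: the weights.** Let $c_0\le1$. We have $|\sigma'|+|\sigma''|\lesssim\sigma$, and hence $\sigma(x+s)\lesssim\sigma(x)$ for bounded $s$. Therefore

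$$|D_j\chi_1|+|D_j\chi_2|\lesssim c_0\chi_1\big(|D_j(a^2)|+|D_j(b^2)|\big).$$

Use the product rule $D_j(\chi_1U)=\chi_1\omega(\cdot-X_j)+(D_j\chi_1)U^j$ and its analogue for $\chi_2U_L$. By (11)–(13),

$$|\operatorname{div}(\chi_1U)|+|\operatorname{div}(\chi_2U_L)|\lesssim\chi_1n+c_0\chi_1m(a\sqrt m+1)\lesssim\chi_1n(1+c_0a^2).$$

Similarly, $\operatorname{div}\{(1-\chi_1)u\}=(1-\chi_1)\operatorname{div}u-J$, where

$$J=\sum_j(D_j\chi_1)\,[u^j(X_j)-Pu^j].$$

Since $V'+H=(1-\chi_1)(u'+H)+\chi_2H_L$, convexity gives

$$\|V'+H\|^2\le(1-\chi_1)\|u'+H\|^2+\chi_2nb^2.$$

If $2b^2>a^2$, then $\chi_2\le n^{-2}$, while always $nb^2\lesssim n^2$. Hence $\chi_2nb^2\le\chi_1na^2/2+C$ in all cases. We now fix $c_0$ so small that these bounds yield

$$\Xi(V)\le(1-\chi_1)\Xi(u)+2|J|-\chi_1n\Big(\frac{a^2}4-C\Big)+C. \tag{14}$$

If $c_0a^2>3\log n$ and $n$ is large, then $\chi_1=1$ and $J=0$. In Steps 4 and 5 we may therefore assume $c_0a^2\le3\log n$. Then

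$$\|H\|+\|\psi\|_{1,2}+\|\psi\|_\infty\preceq\sqrt n,\qquad m\preceq n^{2/3}.$$

**Step 4: the correction.** For a finite signed measure $\mu$ with Fourier transform $\hat\mu$, put

$$\|\mu\|_k^2=\int k*\mu\,d\mu=\frac\ell2\int_{|t|\le1/\ell}|\hat\mu(t)|^2dt,$$

and let $Z=\|\mathcal E\|_k$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\|g\|_\infty\le Z,\qquad \|g'\|_\infty\le Z/\ell,\qquad \|g'\|^2\lesssim Z^2/\ell.$$

Also,

$$Z^2=-\langle(g\psi)',H\rangle-\zeta(0)\int g\,dN\lesssim Z(\|H\|^2+n),$$

so $Z\preceq n$. These bounds remain true when one observation is removed.

Write $\zeta_j=\zeta(\cdot-X_j)$, $K_j=K(\cdot-X_j)$ and $\nu_j=\delta_{X_j}-K_j$. Direct expansion gives

$$D_j\mathcal E=\zeta_j\nu^j+\psi^j\nu_j-\zeta_jK_j,\qquad \sum_jD_j\mathcal E=2\mathcal E+(\zeta K)*N. \tag{15}$$

The measure $|\nu^j|$ has mass $O(m)$ on unit intervals, and $|\psi^j|\lesssim m$. Hence $\int\{1+(x-X_j)^2\}\,d|D_j\mathcal E|\lesssim m$. Since $|1-k(x)|\le x^2/\ell^2$,

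$$\|D_jg\|_\infty\lesssim m,\qquad D_jg(X_j)=D_j\mathcal E(\mathbb R)+O(m/\ell^2)=2(\psi-K*\psi)(X_j)+O(1). \tag{16}$$

We now evaluate the linear functional $\Lambda$ on the three parts of $u$.

*(i) The part $g+2\psi$.* Since $\int\zeta K=1$, we have $k*(\zeta K)=k+O(1/\ell)$. By (15) and (16),

$$\operatorname{div}g=2\mathcal E(\mathbb R)+n-2Pg-P(k*N)+O\Big(\frac{nm}{\ell^2}+\frac n\ell\Big).$$

On the other hand, $\Lambda(\psi)=-\mathcal E(\mathbb R)-P\psi$, so the terms $\mathcal E(\mathbb R)$ cancel in $\Lambda(g+2\psi)$. As $\|P\|_k\le1$, we obtain

$$\Lambda(g+2\psi)\ge n-\|N\|_k-2Z-Z\|\nu\|_k-o(n). \tag{17}$$

*(ii) The part $k*N/\ell$.* Define $Y\ge0$ by

$$Y^2=\frac1\ell\int k*N\,d\nu=\frac12\int_{|t|\le1/\ell}(1-\lambda)|\hat N|^2dt.$$

Since $|k|\le1$ and $1-\lambda(t)\asymp t^2$ near zero,

$$\Lambda(k*N/\ell)\le\frac{2n}\ell-Y^2,\qquad \|\nu\|_k^2\lesssim\frac{Y^2}\ell,\qquad \|(k*N)'/\ell\|^2\lesssim Y^2. \tag{18}$$

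Splitting the integral for $\|N\|_k^2$ at $|t|=1/(8\ell)$ also gives

$$\|N\|_k^2\le n^2/8+C\ell^3Y^2. \tag{19}$$

*(iii) The part $g\psi$.* From $D_j(g\psi)=g\zeta_j+\psi^jD_jg$, we get

$$\Lambda(g\psi)=-Z^2-P(g\psi)-P\Big(\psi\sum_jD_jg\Big)+\sum_jP(\zeta_jD_jg)+\sum_j\psi^j(X_j)D_jg(X_j).$$

By (15), the second and third terms are $\preceq n^{3/2}$ in absolute value. By (16), the fourth is $O(nm)$. For the fifth, the Sobolev inequality on unit intervals gives $\sum_jp(X_j)^2\lesssim m\|p\|_{1,2}^2$ for any $p$. Apply this to $\psi$ and $\psi-K*\psi$, and use (16). The fifth term is then $O(m\|H\|^2+n)$. Consequently,

$$|\Lambda(g\psi/n)+Z^2/n|\preceq n^{2/3}. \tag{20}$$

To combine the three parts, put $Q=Z^2/n+Y^2$ and let $c_1\le1$. By (18) and the choice of $\varepsilon$,

$$\varepsilon(2Z+Z\|\nu\|_k)\lesssim c_1\theta(Q+\ell).$$

Moreover, since $\theta(1+a^2)\lesssim c_1$,

$$\|u'\|^2\lesssim\theta^2\Big(\frac{a^2Z^2}n+Y^2\Big)+\varepsilon^2\Big(\frac{Z^2}\ell+na^2\Big)\lesssim c_1\theta Q+o(\varepsilon n).$$

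Every quantity that is $\preceq n^{2/3}$ is $o(\varepsilon n)$, because $2/3<5/7$. For small enough $c_1$, (17), (18) and (20) therefore give

$$\Xi(u)\le-\theta Q-2\varepsilon(n-\|N\|_k)+o(\varepsilon n).$$

Note that $\|N\|_k\le n$. If $\|N\|_k\le n/2$, the second term is at most $-\varepsilon n$. Otherwise, (19) gives $Q\gtrsim n^2/\ell^3=n^{5/7}$, and so $\theta Q\ge\varepsilon n$ for small $c_1$. Fix such a $c_1$. In both cases, $\Xi(u)\le-\varepsilon n/2$ for large $n$.

**Step 5: the term $J$.** The preceding bounds give $\|u^j+\varepsilon g\|_\infty\preceq n^{4/7}$ and $\sum_j|D_j\chi_1|\preceq\chi_1n^{1/3}$. With $\bar g=g-Pg$, it follows that

$$\Big|J+\varepsilon\sum_j(D_j\chi_1)\bar g(X_j)\Big|\preceq\chi_1n^{19/21}.$$

By Taylor's formula, $D_j\chi_1=sD_j(a^2)+O(\chi_1|D_j(a^2)|^2)$, where $s$ does not depend on $j$ and $|s|\lesssim\chi_1$. By (13), $\sum_j|D_j(a^2)|^2\preceq1$. Furthermore,

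$$\sum_jD_j(a^2)\,\bar g(X_j)=\frac2n\langle H,w*(\bar gN)\rangle+O(Z),$$

$$|w*(\bar gN)|\le|\bar gH|+\|g'\|_\infty\,(|xw|*N).$$

By (11), $\|w*(\bar gN)\|\preceq n^{3/2}+n^{11/6}/\ell\lesssim n^{3/2}$. Hence $|\sum_j(D_j\chi_1)\bar g(X_j)|\preceq\chi_1n$, and so $|J|\le\chi_1n$ for large $n$.

Returning to (14), we have for every sample

$$\Xi(V)\le-(1-\chi_1)\frac{\varepsilon n}2-\chi_1n\Big(\frac{a^2}4-C'\Big)+C.$$

Either $a^2/4\ge C'+1$, or $\chi_1\lesssim n^{-2}$. In both cases, $\Xi(V)\le-\varepsilon n/2+O(1)$. Thus $\Xi(V)\le-\varepsilon n/4$ for all $n\ge n_0$, for a suitable $n_0$.

**Step 6: the case $2\le n<n_0$.** It suffices to find, for each such $n$, a positive reduction that does not depend on $P$. Put $\tau=1-2/n$ and

$$\beta(t)=\frac{\lambda(t)}{n-(n-1)\lambda(t)},\qquad S(s,t)=[\lambda(t)-\lambda(s)]\,[\beta(s+t)-\beta(s)\beta(t)].$$

The second factor of $S$ is positive near $t=-s\ne0$, and $\lambda$ is not constant on $(0,\infty)$. Hence $S\not\equiv0$. The function

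$$A(x,y)=\iint S(s,t)e^{-s^2-t^2}e^{i(sx+ty)}\,ds\,dt$$

is real and antisymmetric. Let $K_{(1)}$ and $K_{(2)}$ denote convolution with $K$ in the first and second variable. Define

$$B=A-\tau K_{(1)}A,\qquad p(x)=K_{(2)}B(x,0)+K_{(2)}B(x,x),\qquad v=\frac1n\sum_{r\ge0}\Big(1-\frac1n\Big)^rK^{*r}*p.$$

Then $nv-(n-1)K*v=p$. Put $u_0(y)=B(X_2-X_1,y-X_1)+v(y-X_1)$. Because of the Gaussian factor in $A$, we have $\|u_0\|_{1,2}^2\le C_n$ for a constant $C_n$. Integrating out $X_3,\dots,X_n$ gives

$$E\int u_0\,d(K*N-nP)=E\Big[K*u_0(X_1)+K*u_0(X_2)-n\int u_0\,d(P-\tau K*P)\Big].$$

Given $X_1$, the mean contribution of $B$ to the last integral is the integral of an antisymmetric function against $(P-\tau K*P)^{\otimes2}$, which is zero. Thus $B$ contributes $Ep(X_2-X_1)$ in total, while $v$ contributes $K*v(0)-Ep(X_2-X_1)$. The sum is the constant $\gamma_n=K*v(0)$.

Since $K_{(1)}K_{(2)}A(x,x)=0$,

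$$\gamma_n=\iint Se^{-s^2-t^2}\lambda(t)\big[\{1-\tau\lambda(s)\}\beta(s)+\beta(s+t)\big]\,ds\,dt=\frac12\iint S^2e^{-s^2-t^2}\,ds\,dt>0.$$

The second equality follows by antisymmetrizing in $(s,t)$ and using $\lambda=\beta\{n-(n-1)\lambda\}$. By (10), the estimator

$$F^*=\hat F_1+\frac{\gamma_n}{nC_n}u_0' \tag{21}$$

reduces the MISE by at least $\gamma_n^2/(n^2C_n)$ for every $P$. ∎

### A2. Proof of Theorem 2.2

Compute $H$ and $H_L$ from the rescaled sample. By the bias term of (2) and dominated convergence,

$$\frac{\|EH\|^2}n=\frac nh\int Bias^2[\hat F_h(x)]\,dx\asymp nh^3,\qquad \frac{\|EH_L\|^2}n=O(nh^{2q-1}).$$

Each of $H$ and $H_L$ is a sum of $n$ independent bounded elements of $L^2$. The bounded differences inequality shows that $\|H-EH\|>\sqrt n(C+s)$ with probability at most $e^{-cs^2}$, and likewise for $H_L$. Take $s$ to be a small multiple of $\sqrt{nh^3}$. Outside an event of probability $O(e^{-cnh^3})$, we then have $a^2-2b^2\gtrsim nh^3$. By A3, this implies $\chi_1=\chi_2=1$, so that $F^*=\hat F_h^L$.

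The exceptional probability is smaller than every power of $n^{-1}$. Also, $\|F^*-\hat F_h^L\|$ is bounded, since Step 4 gives $\|u'\|\lesssim n$ when $\chi_1<1$. Therefore

$$MISE(\tilde F_X)\le MISE(\hat F_h^L)+O(n^{-A})\quad\text{for every }A>0.$$

Apply (2) with the Fourier transform $\lambda_L$ of $L$. Dominated convergence gives the bias term in (8). Since $r_L=(2\pi)^{-1}\int(1-\lambda_L^2)t^{-2}dt$ (Chacón *et al.*, 2014, Lemma 1), the variance term is

$$\frac1n\int F_X(1-F_X)\,dx-r_L\frac hn+O\Big(\frac{h^2}n\Big).$$

This proves (8).

Now let $f_X(x)>0$ and write $T=\hat F_h^L$. Since $L$ has bounded variation,

$$\|T-ET\|_\infty+h\|T'-ET'\|_\infty\lesssim\|F_n-F_X\|_\infty.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|F_n-F_X\|_\infty\le\delta h$ except with probability at most $2e^{-2n\delta^2h^2}$. Also, $ET\to F_X$ and $ET'\to f_X$ uniformly. Take $\delta$ small. On this event, for large $n$ and all $x'$ in a fixed neighbourhood of $x$,

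$$0<T(x')<1,\qquad T(y)\le T(x')\le T(z)\quad\text{whenever } y<x'<z.$$

Truncating a distribution function at the level $T(x')$, from above to the left of $x'$ and from below to the right, cannot increase its distance from $T$. By uniqueness, the projection of $T$ is unchanged by each such truncation. It therefore equals $T(x)$ at $x$.

Hence $\tilde F_X(x)=T(x)$ except with probability $O(n^{-A})$ for every $A$. Both variables are bounded, so their means and variances differ by $O(n^{-A})$. The usual Taylor expansions for the kernel estimator $T(x)$ complete the proof. ∎

### A3. Proof of Theorem 3.1

The lower bound is Theorem 2.1. For the upper bound, we may take $h=1$ and $n$ large. We construct a prior $\pi$ on compactly supported densities whose posterior mean $F_B$ satisfies

$$E_\pi\|\hat F_1-F_B\|^2\preceq n^{-9/7}. \tag{22}$$

This suffices, because every estimator $T$ satisfies

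$$E_\pi\big[MISE(\hat F_1)-MISE(T)\big]\le E_\pi\|\hat F_1-F_B\|^2. \tag{23}$$

Apart from $N$, $w$ and $\ell=n^{3/7}$, the notation below is independent of appendix A1. Put $d=n^{2/7}$, so that

$$\ell d^2=n,\qquad \ell d=n^{5/7},\qquad n/\ell^2=\sqrt d,\qquad \sqrt\ell\le d\le\ell.$$

**Step 1: the prior.** Regard $[-3\ell,3\ell)$ as a circle, and take norms and inner products on it. Let $(e_j)_{j\in\mathbb Z}$ be its real orthonormal trigonometric basis, with frequencies $t_j=\pi|j|/(3\ell)$. We write $K$ also for convolution with $K$. Its eigenvalues are $\lambda_j=\lambda(t_j)\ge0$. The periodization of $K$ is continuous and uniformly bounded, so $\sum_j\lambda_j\lesssim\ell$.

Let $\xi_j$ and $\xi_j'$ be independent standard normal variables, with joint law $\gamma$. Define the stationary processes

$$G=\sum_js_j\xi_je_j,\qquad s_0=\ell,\qquad s_j^2=\frac{\lambda_j}{4(1-\lambda_j)}\quad(j\ne0),$$

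$$\eta=\sum_{|j|\le\ell/d}\tau_j\xi_j'e_j,\qquad \tau_j^2=\frac{\ell}{d(1+|j|)}.$$

Note that $s_j^2\lesssim\lambda_j+\ell^2/(1+j^2)$.

Fix a smooth $\phi\ge0$, supported in $(-1,1)$, with $\int\phi^2=1$. Put $\Phi_0(y)=d\,\phi(y/\ell)$ and $\Phi=\Phi_0+G$. Let $\kappa(y)$ equal $1$ for $|y|\le\ell$, vanish for $|y|\ge\ell+\sqrt\ell$, and be linear in between. Set

$$\rho=\kappa e^\eta\Phi^2,\qquad M=\int\rho,\qquad f_X=\frac\rho M,\qquad \frac{d\pi}{d\gamma}\propto M^ne^{-M},$$

where $f_X$ is extended by zero to the real line. The posterior density with respect to $\gamma$ is proportional to $e^{-M}\prod_i\rho(X_i)$.

We first compare $\pi$ with $\gamma$. By Markov's inequality, with $\gamma$-probability at least $1/2$,

$$\|G-\ell\xi_0e_0\|\lesssim\ell,\qquad \|\eta\|_\infty\lesssim\ell^{-1/2}\sum_j\tau_j\lesssim n^{-1/14}.$$

This event is independent of $\xi_0$. On it, for a constant $c_\phi>0$,

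$$M=n+n^{13/14}\{c_\phi\xi_0+O(1)\}+O\{(1+\xi_0^2)n^{6/7}\}.$$

Thus $M=n$ for some $\xi_0$ in a fixed bounded interval. On bounded intervals, $|\partial M/\partial\xi_0|\lesssim n$. It follows that $\gamma(|M-n|\le1)\gtrsim1/n$, and hence

$$\frac{d\pi}{d\gamma}\lesssim n\Big(\frac Mn\Big)^ne^{n-M}\le n. \tag{24}$$

Splitting at $|M-n|=\sqrt n\log n$ and using the first bound in (24), we get

$$E_\pi\Big[\frac{n+(n-M)^2}{M}\Big]^2\preceq1. \tag{25}$$

For a random variable $R$, we write $R\preceq B$ if, for each fixed $A$, its $L^p(\gamma)$ norms with $p\le A\log n$ are $\preceq B$. Such bounds can be multiplied and integrated, by the inequalities of Hölder and Minkowski. By (24) and Hölder's inequality with exponent $\log n$, $R\preceq B$ implies $E_\pi R^2\preceq B^2$.

We use two standard Gaussian inequalities. The Poincaré inequality states that $Var\,R\le E|\nabla R|^2$. Hypercontractivity gives $\|R\|_{L^p}\le(p-1)\|R\|_{L^2}$ for $p\ge2$ and polynomials $R$ of degree at most two.

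Write $\nabla_zp(y)=p(y+z)-p(y)$. The covariance operator of $\nabla_zG$ has eigenvalues

$$2s_j^2(1-\cos t_jz)\lesssim(1+z^2)\lambda_j. \tag{26}$$

Computing variances now gives, at each point,

$$G\preceq\sqrt\ell,\quad \Phi\preceq d,\quad |\nabla_zG|+|\nabla_z\Phi|\preceq1+|z|,\quad e^\eta-1\preceq d^{-1/2},\quad \nabla_ze^\eta\preceq|z|d^{-3/2}. \tag{27}$$

**Step 2: posterior identities.** The region $|x|>\ell+2\sqrt\ell$ contributes negligibly to (22), by the exponential tails of $K$. Fix $|x|\le\ell+2\sqrt\ell$.

Let $\alpha$ be smooth, zero near $-3$ and equal to $1$ on $[-2,3]$. On the circle, put $v(y)=\alpha(y/\ell)I(y\le x)$. On the support of $\kappa$, we have $Kv(y)=W(x-y)+O(e^{-c\ell})$. Up to an error $O(ne^{-c\ell})$,

$$n[\hat F_1(x)-F_X(x)]=\int Kv\,d(N-\rho)-\langle v,(1-K)\rho\rangle-(n-M)F_X(x). \tag{28}$$

Let $\Pi$ be the projection onto the modes $|j|\le\ell/d$, and put $v_1=v-\Pi v$. Since $v$ has bounded variation, $|\langle v,e_j\rangle|\lesssim\sqrt\ell/(1+|j|)$. Hence $\|v_1\|^2\lesssim d$. Also, $\int v_1=0$.

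Write $\equiv$ for equality of posterior means. Gaussian integration by parts in the variables $\xi_j'$ gives

$$\int K\Pi v\,d(N-\rho)\equiv S_0:=\sum_{|j|\le\ell/d}\frac{\lambda_j\langle v,e_j\rangle}{\tau_j}\xi_j',\qquad (n-M)F_X(x)\equiv\sqrt{6d}\,\xi_0'F_X(x).$$

The second identity uses the fact that $F_X$ does not depend on $\xi_0'$. Since $Var_\gamma S_0\lesssim d\log n$, both right-hand sides are $\preceq\sqrt d$.

Next, integrate by parts in the variables $\xi_j$ with $s_j>0$, along the vector field with components $B_j=\lambda_j\langle v_1\Phi,e_j\rangle/(2s_j)$. This field moves $\Phi$ in the direction $K(v_1\Phi)/2$. Its divergence is

$$\sum_j\frac{\partial B_j}{\partial\xi_j}=\frac12\int v_1\sum_j\lambda_je_j^2=0,$$

because $\sum_j\lambda_je_j^2$ is constant. We may first use finitely many coordinates and then pass to the limit, since $\sum_j\lambda_j<\infty$ and $\|\Phi\|$ has all moments. The result is

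$$\int\frac{K(v_1\Phi)}\Phi\,d(N-\rho)\equiv S_1:=\sum_j\xi_jB_j=2\langle(1-K)G,v_1\Phi\rangle+\frac{\xi_0}{2\ell}\langle v_1\Phi,e_0\rangle.$$

Put $r=K(v_1\Phi)-\Phi Kv_1$. Then $Kv=K\Pi v+K(v_1\Phi)/\Phi-r/\Phi$. Hence (28) has the same posterior mean as

$$\big[S_0-\sqrt{6d}\,\xi_0'F_X(x)\big]-\int\frac r\Phi\,d(N-\rho)+\big[S_1-\langle v,(1-K)\rho\rangle\big]. \tag{29}$$

By Jensen's inequality, (22) follows if the second moment of (29), integrated over our range of $x$, is $\preceq\ell d$. The first bracket has already been treated.

**Step 3: the middle term of (29).** Given $(\Phi,\eta)$, the observations are independent with density $\rho/M$. The conditional second moment of the middle term is therefore at most

$$\frac{n+(n-M)^2}M\int\kappa e^\eta r^2.$$

Since $r(y)=\int K(z)v_1(y+z)\nabla_z\Phi(y)\,dz$, Jensen's inequality and (27) give $\int\kappa e^\eta r^2\preceq\|v_1\|^2\lesssim d$. By (25), the second moment under $\pi$ is $\preceq d$.

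**Step 4: the last bracket of (29).** We have $\|\Phi\|\preceq\sqrt n$ and $\|(1-K)\Phi_0\|_\infty\lesssim d/\ell^2$. Replacing $G$ by $\Phi$ in $S_1$, and dropping its last term, therefore causes an error

$$\preceq\sqrt{dn}\,(d\ell^{-2}+\ell^{-3/2})\lesssim\sqrt d.$$

Now use the identity

$$2\Phi(1-K)\Phi=(1-K)\Phi^2+\int K(z)(\nabla_z\Phi)^2dz.$$

Since $\int v_1=0$ and $G$ is stationary, the $\gamma$-mean of $\langle v_1,(\nabla_z\Phi)^2\rangle$ is

$$\langle v_1,(\nabla_z\Phi_0)^2\rangle=O\big(z^2\sqrt{d\ell}\,d^2/\ell^2\big)=O(z^2\sqrt d).$$

By the Poincaré inequality and (26), its variance is

$$\lesssim(1+z^2)E_\gamma\|v_1\nabla_z\Phi\|^2\lesssim(1+z^2)^2d.$$

By hypercontractivity, $\int K(z)\langle v_1,(\nabla_z\Phi)^2\rangle\,dz\preceq\sqrt d$. Up to an error $\preceq\sqrt d$, the last bracket of (29) is thus

$$\langle v,(1-K)p\rangle,\qquad p=\Phi^2-\rho-\Pi\Phi^2.$$

On the circle, $(1-K)v=w*v'$, where $v'=\ell^{-1}\alpha'(\cdot/\ell)-\delta_x$. Because $w$ is odd,

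$$\langle v,(1-K)p\rangle=w*p(x)+O\Big(\ell^{-2}\int|p|\Big).$$

The error is $\preceq n/\ell^2=\sqrt d$. It remains to bound $w*p$, for which we write

$$p=(1-\kappa)G^2+(1-e^\eta)\kappa\Phi^2-\Pi\Phi^2.$$

*(i) The first part.* By (27), $\nabla_z\{(1-\kappa)G^2\}\preceq(1+|z|)\sqrt\ell$. Since $\int w=0$, it follows that $w*\{(1-\kappa)G^2\}(x)\preceq\sqrt\ell$. This convolution is negligible for $|x|\le\ell-\sqrt\ell$, by the exponential decay of $w$. The remaining values of $x$ form a set of length $6\sqrt\ell$. The contribution is therefore $\preceq\ell^{3/2}\le\ell d$.

*(ii) The second part.* By (27) and (i), $\nabla_z(\kappa\Phi^2)\preceq(1+|z|)d$. Hence

$$\nabla_z\{(1-e^\eta)\kappa\Phi^2\}\preceq(1+|z|)(d^{-1/2}d+d^{-3/2}d^2)\lesssim(1+|z|)\sqrt d.$$

The contribution is again $\preceq\ell d$.

*(iii) The third part.* By Parseval's identity,

$$\|w*\Pi\Phi^2\|^2\lesssim\sum_{0<|j|\le\ell/d}t_j^2\langle\Phi^2,e_j\rangle^2.$$

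The $\gamma$-means of the coefficients are $\langle\Phi_0^2,e_j\rangle$. They contribute at most $\|(\Phi_0^2)'\|^2\lesssim d^4/\ell=\ell d$.

For the variances, note that $E_\gamma\langle\Phi,e_i\rangle^2\lesssim\lambda_i+n/(1+i^2)$. The Poincaré inequality and the product formulas for sines and cosines give, for $0<|j|\le\ell/d$,

$$Var_\gamma\langle\Phi^2,e_j\rangle\le4\sum_is_i^2E_\gamma\langle\Phi e_j,e_i\rangle^2\lesssim\frac1\ell\sum_i\Big(\lambda_i+\frac{\ell^2}{1+i^2}\Big)\Big(\lambda_{i-j}+\frac n{1+(i-j)^2}\Big)\lesssim\frac{n\ell}{j^2}.$$

After multiplication by $t_j^2$, these terms sum to $O(n/d)=O(\ell d)$. Hypercontractivity then gives $\|w*\Pi\Phi^2\|^2\preceq\ell d$.

Thus $n^2E_\pi\|\hat F_1-F_B\|^2\preceq\ell d=n^{5/7}$, which is (22). ∎

### A4. Proof of Theorem 3.2

Take $h=1$. Formula (2) also holds for the linear estimator with Fourier multiplier $\max(\lambda,0)$. Where $\lambda<0$, we have $(1-\lambda)^2-1\ge\lambda^2$. For every $F_X\in\mathcal F$, this estimator therefore reduces the MISE by at least

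$$\frac1{2\pi n}\int_{\{\lambda<0\}}\frac{\lambda(t)^2}{t^2}\,dt>0.$$

This proves the lower bound.

For the upper bound, we may take $n$ large. Let $\hat F^{\,0}$ be the Gaussian kernel estimator, let $B_0$ be its integrated squared bias, and let $\pi$ be the prior of appendix A3 for the Gaussian kernel. By (2), together with $|\lambda|\le1$ and $1-\lambda(t)\lesssim1-e^{-t^2/2}$,

$$MISE(\hat F^{\,0})\ge MISE(F_n)+B_0-\frac Cn,\qquad MISE(\hat F_1)\le MISE(F_n)+CB_0.$$

Apply (22) and (23) to $\hat F^{\,0}$ with $T=F_n$. The first inequality then gives $E_\pi B_0\lesssim1/n$, and hence

$$E_\pi\big[MISE(\hat F_1)-MISE(\hat F^{\,0})\big]\lesssim\frac1n.$$

Apply (22) and (23) to $\hat F^{\,0}$ once more, with an arbitrary $T$, and add the two bounds. This gives $E_\pi[MISE(\hat F_1)-MISE(T)]\lesssim1/n$, so $\Delta_n(K)\lesssim1/n$. ∎
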